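# The Communication Cost of Private Pattern Counting and k-Means in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In vertical federated learning, each of $v$ servers knows different attributes of the same $m$ users. Cohen-Addad, Kacham, Mirrokni and Zhong gave algorithms for pattern counting and $k$-means that have an $\varepsilon$-differentially private transcript and trade communication for additive error. We determine how far this trade-off can be improved when $v\ge 2$ and the alphabet are fixed and $\varepsilon\le 1$.

For small $\alpha\ge 1/m$, pattern counting with error $\alpha m$ takes $\Theta(\alpha^{-2}\varepsilon^{-2(v-2)})$ bits, and it becomes possible at $\Theta(\alpha^{-2}\varepsilon^{-2(v-1)})$ users. The upper bound is non-interactive and uses public coins. The lower bound allows any number of rounds. The same bounds hold for merely telling an absent pattern from one that occurs $\alpha m$ times. They also hold for $k$-means with any large constant multiplicative error, for fixed $k\ge 2^{v+1}-1$ and one coordinate per server. Without privacy, these last two tasks take only $O(1/\alpha)$ bits.

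For growing $v$ the gap is superpolynomial. With fixed $\varepsilon$, small fixed $\alpha$ and enough users, counting binary patterns takes $\exp(\Theta(v^{1/3}))$ bits under pure differential privacy, against $O(v)$ bits without it.

## 1 Introduction

Vertical federated learning (VFL) concerns organizations that serve the same people but record different facts about them. Even counting the people with a given combination of attributes then requires communication. The messages should be short, and they should be differentially private (DP), so that they disclose little about any one record.

Cohen-Addad, Kacham, Mirrokni and Zhong [7] call this task *pattern counting* and use it as a primitive for moment estimation and clustering. Their algorithm applies randomized response to a sample of the users. With $v$ servers and a fixed alphabet, it reaches additive error $\alpha m$ using $O(\alpha^{-2}\varepsilon^{-2v})$ bits, provided there are that many users [7, Theorem B.2]. Their $k$-means algorithm inherits this trade-off [7, Corollary D.4]. They derive an $\Omega(\sqrt m)$ error lower bound for two servers from McGregor et al. [15], and ask for lower bounds that depend on $v$.

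There are two reasons to expect a much better trade-off. First, for mean and frequency estimation in the local model, only the more restrictive of the privacy and communication constraints affects the error [6]. Second, clustering allows multiplicative error. An algorithm has to notice a cluster of $\alpha m$ points, but it does not have to measure every cluster to within $\alpha m$. Noticing takes $1/\alpha$ samples, while measuring takes $1/\alpha^2$.

We show that the possible improvement is exactly a factor $\varepsilon^4$ in communication and $\varepsilon^2$ in the number of users. Under privacy, noticing a pattern costs as much as measuring it. From three servers on, the costs of privacy and accuracy multiply, however many users there are.

This section states the results and describes the ideas. Complete proofs follow the references.

### 1.1 Definitions

**Definition 1.1** (VFL algorithm)**.** Server $j\in[v]$ holds one entry for each of $m$ users. The servers have public coins and independent private coins, and they broadcast bits in any number of rounds. The *transcript* consists of the public coins and all messages. It determines the next speaker and, at the end, the output. The *communication* $B$ is the worst-case total number of bits sent by the servers. A coordinator with no data may broadcast any function of the transcript for free.

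**Definition 1.2** (DP in VFL [7, 15])**.** An algorithm with transcript $T$ is $(\varepsilon,\delta)$-DP if $\Pr[T\in E\mid X]\le e^\varepsilon\Pr[T\in E\mid X']+\delta$ for all events $E$ and all inputs $X,X'$ that differ in one entry at one server. It is $\varepsilon$-DP if this holds with $\delta=0$.

Privacy is information-theoretic, and the servers have no secret channels or shared secret keys. Our lower bounds assume success probability $0.9$ on every input. Our algorithms achieve $0.99$.

### 1.2 Our Results

**Pattern counting.** Server $j$ holds $x^{(j)}\in\{0,\dots,M\}^m$. For $\rho\in\{0,\dots,M\}^v$, let $\mathrm{count}_\rho$ be the number of users $i$ with $x^{(j)}[i]=\rho_j$ for all $j$. The task is to estimate all these counts.

We also consider the easier *$\alpha$-detection* problem. The data are binary, and the algorithm must decide whether the all-ones pattern occurs never or at least $\alpha m$ times. This is set disjointness with a gap. Without privacy, sampling solves it with $O(v/\alpha)$ bits.

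**Theorem 1.3** (Simplified version of Theorem B.1 and Corollary C.2)**.** *Fix $v\ge2$ and $M\ge1$. Let $\varepsilon\in(0,1]$, $\delta\le(\varepsilon/m)^{5v}$ and $1/m\le\alpha\le c$, where $c>0$ depends only on $v$. Every $(\varepsilon,\delta)$-DP algorithm for $\alpha$-detection, or for pattern counting with error $\alpha m$, has*
$$B=\Omega\big(\alpha^{-2}\varepsilon^{-2(v-2)}\big)\qquad\text{and}\qquad m=\Omega\big(\alpha^{-2}\varepsilon^{-2(v-1)}\big).$$
*A non-interactive $\varepsilon$-DP algorithm attains both bounds at once, up to constant factors.*

In other words, for large $m$ the best error achievable with $B$ bits is
$$\Theta\left(\min\left\{m,\ \frac{m}{\varepsilon^{v-2}\sqrt B}+\frac{\sqrt m}{\varepsilon^{v-1}}\right\}\right).$$
Letting $B$ grow answers the question of [7], up to factors that depend only on $v$ and $M$. Our main interest is the term involving $B$. To our knowledge, the previous communication lower bounds were the non-private ones: $\Omega(1/\alpha)$ for detection, from disjointness [3], and $\Omega(1/\alpha^2)$ for counting, from Gap-Hamming [4, 12].

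**Euclidean k-means clustering.** Each user is a point in the unit ball, and its coordinates are divided among the servers. A $(\gamma,\eta)$-approximation is a set of $k$ centers whose cost is at most $\gamma\cdot\mathrm{OPT}+\eta$.

**Theorem 1.4** (Simplified version of Theorems D.1 and D.2)**.** *Fix $v\ge2$ and $k\ge2^{v+1}-1$, with one coordinate per server. In the parameter range of Theorem 1.3, with constants now depending on $k$, its two lower bounds hold for $(\gamma,\alpha m)$-approximate $k$-means for every finite $\gamma$. An $\varepsilon$-DP algorithm attains them with $\gamma=O(1)$. Without privacy, $O(1/\alpha)$ bits suffice for $\gamma=O(1)$.*

For example, take two servers, $k=7$, $\varepsilon=1$ and $B\le m$. Privacy then raises the additive error from $O(m/B)$ to $\Theta(m/\sqrt B)$.

**Many servers.** The constants above grow quickly with $v$, so large $v$ needs a separate argument.

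**Theorem 1.5** (Simplified version of Theorem E.2)**.** *Fix $\varepsilon\in(0,1]$ and a sufficiently small $\alpha>0$. For large $v$, and $m$ large in terms of $v$, the optimal communication of $\varepsilon$-DP binary pattern counting with error $\alpha m$ is $\exp(\Theta(v^{1/3}))$. Without privacy it is $O(v)$.*

We do not determine the dependence on $M$ or $k$. For large alphabets, the algorithm of [7] can be better than ours.

### 1.3 Our Techniques

**Pattern counting.** We draw the users independently from a distribution $P_\theta$ that gives mass $\theta$ to the all-ones pattern. Its marginal on any $v-1$ servers does not depend on $\theta$. We then bound how fast the law of the transcript changes with $\theta$. The difficulty is at $\theta=0$, where the derivative involves a pattern that never occurs. A single non-private sample has infinite Fisher information there.

As in the disjointness proof of [3], we condition on auxiliary variables that make the servers independent. The derivative is then governed by $\sum_i\prod_j a_{ij}$, where $1+a_{ij}$ is the transcript's likelihood ratio for the bit of user $i$ at server $j$. Privacy gives $|a_{ij}|=O(\varepsilon)$, and limited communication gives $\sum\mathbf E\,a_{ij}^2=O(B)$. The triangle inequality would bound the derivative by $O(\varepsilon^{v-2}B)$, which only yields $B=\Omega(1/\alpha)$ for constant $\varepsilon$. We obtain $O(\varepsilon^{v-2}\sqrt B)$ in three steps.

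1. We write the derivative through a martingale in $v$ ways, one for each server. In the $j$-th representation, revealing a random subset of server $j$'s bits exhibits square-root cancellation in the steps where that server speaks.
2. We show that the $v$ representations are close in mean square. Their distance is controlled by the effect of one user's auxiliary variable on another user's likelihood ratio.
3. We bound the total of these effects by choosing the fraction of revealed bits well. This is the pinning idea of [16, 19].

Privacy is needed even for constant $\varepsilon$. It lets us transfer estimates from bits that are random under the conditioning to bits that are fixed.

The matching algorithm releases one noisy number per batch of $1/\varepsilon^2$ users. Chakraborty, Auddy and Cai [5] used such batches for two servers. We extend them to $v$ servers with random signs whose product is one.

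**k-Means clustering.** We place the users on $k+1$ sites, two of which are rare. If one rare site is empty, the optimal cost is zero, and the algorithm must find out which one it is.

**Many servers.** Work on population recovery [8, 17] supplies two distributions that are almost identical after randomized response. A stopping-time argument shows that one user contributes at most this tiny distance times the information revealed about that user, up to a polynomial factor. Summed over all users, that information is controlled by $B$.

## A Preliminaries

We view the input as a matrix $X$ with entries $X_{ij}=x^{(j)}[i]$ and rows $X_i$. The patterns $\mathbf 0$, $\mathbf 1$ and $e_j$ are the all-zeros, all-ones and unit vectors, and $\mathbb 1_\rho$ is the point mass at $\rho$. For a signed measure, $\|\cdot\|_1$ is its total absolute mass, so $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. Subscripts in $O_v(\cdot)$ show what the constant depends on.

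We use composition, post-processing and the Laplace mechanism [10]. We also use the exponential mechanism [10]. Given $N$ candidates whose scores have sensitivity $O(1)$, it is $\varepsilon$-DP and, with probability $1-\beta$, selects a candidate whose score is within $O(\varepsilon^{-1}\log(N/\beta))$ of the best.

In the lower bounds we pad every execution to exactly $B\ge1$ bits. Let $T_t$ consist of the public coins and the first $t$ bits, so $T=T_B$. The probability of a value $\tau$ of $T_t$ is understood conditionally on the coins it contains. Sums over $\tau$ include an average over the coins.

**Fact A.1** (Rectangle property; see [3, 15])**.** *There are functions $f_{j,\tau}\ge0$ with $\Pr[\tau\mid X]=\prod_j f_{j,\tau}(x^{(j)})$. They equal $1$ before any bit is sent. If server $j$ speaks after $\tau$, then $f_{j,\tau0}+f_{j,\tau1}=f_{j,\tau}$, and the other factors do not change.*

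For an $\varepsilon$-DP algorithm and almost every value of the coins, a $\tau$ that is impossible on one input is impossible on all, and we discard it. For the remaining $\tau$, changing one entry of $x^{(j)}$ multiplies $f_{j,\tau}$ by a number in $[e^{-\varepsilon},e^\varepsilon]$.

## B Pattern Counting

In this section we give the upper bound of Theorem 1.3.

> **Algorithm 1: Pattern Counting via Signed Batches**
>
> **Input:** the vectors $x^{(j)}$, a pattern $\rho$, a privacy parameter $\varepsilon$ and a sample size $L$.
>
> 1. Let $b=\lceil\varepsilon^{-2}\rceil$. Split the users into $n=\lceil m/b\rceil$ batches of size at most $b$.
> 2. With public coins, sample $L\le n$ batches without replacement. Independently for each user $i$, draw signs $r_{i1},\dots,r_{iv}$ uniformly subject to $\prod_j r_{ij}=1$.
> 3. For each sampled batch $K$, server $j$ computes $\varepsilon\sum_{i\in K}r_{ij}\mathbb 1[X_{ij}=\rho_j]+\mathrm{Lap}(1)$. It rounds this randomly, without bias, to an adjacent integer $y_{Kj}$, and sends $y_{Kj}$ in signed unary.
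>
> **Output:** $\frac nL\sum_{K\text{ sampled}}Y_K$, where $Y_K=\varepsilon^{-v}\prod_j y_{Kj}$.

**Theorem B.1** (Low communication pattern counting)**.** *For all $v\ge2$ and $M\ge1$ there is a constant $C$ with the following property. If $\varepsilon,\alpha\in(0,1]$ and $m\ge C\alpha^{-2}\varepsilon^{-2(v-1)}$, then a non-interactive $\varepsilon$-DP algorithm estimates all counts within $\alpha m$ using at most $C\alpha^{-2}\varepsilon^{-2(v-2)}$ bits.*

*Proof.* It suffices to handle one pattern with an arbitrarily small constant failure probability. We can then run the algorithm for every pattern with privacy parameter $\varepsilon/(M+1)^v$.

We begin with privacy. Once the public coins are fixed, changing one entry changes one scaled batch sum by at most $\varepsilon$. The Laplace mechanism and post-processing give $\varepsilon$-DP.

We turn to communication. Since $\varepsilon^2b\le2$, Khintchine's inequality gives $\mathbf E|y_{Kj}|^{2v}=O_v(1)$. Each server therefore sends $O_v(L)$ bits in expectation. Cutting its message off at a large constant multiple of $L$ preserves privacy. By Markov's inequality, this changes the output only with small constant probability.

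It remains to bound the error. Define $Y_K$ for all batches, sampled or not. The expectation of $\prod_j r_{i_jj}$ is $1$ if $i_1=\dots=i_v$. Otherwise it is $0$, because any $v-1$ signs of one user are independent. Hence $\mathbf EY_K$ is the number of occurrences of $\rho$ in $K$, and the output is unbiased. Hölder's inequality gives $\mathbf EY_K^2=O_v(\varepsilon^{-2v})$.

The $Y_K$ have nonnegative means, and they are independent of each other and of the sample. The indicators of being sampled are negatively correlated. Since $\varepsilon^2m/2\le n\le2\varepsilon^2m$, the output has variance at most
$$\frac{n^2}{L}\max_K\mathbf EY_K^2=O_v\left(\frac{m^2}{\varepsilon^{2(v-2)}L}\right).$$
Take $L$ to be a large constant multiple of $\alpha^{-2}\varepsilon^{-2(v-2)}$ and apply Chebyshev's inequality. The assumption on $m$ ensures $L\le n$. □

## C Lower Bounds

Let $P_0$ be uniform on $\{0,1\}^v\setminus\{\mathbf 1\}$, and let $\chi(\rho)=\prod_j(2\rho_j-1)$. For $0\le\theta\le2^{-v-1}$, set
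$$P_\theta=P_0+\theta\chi .$$
This distribution gives mass $\theta$ to $\mathbf 1$ and at least $2^{-v-1}$ to every other pattern. Let $\Pi_\theta$ be the law of the transcript when the rows are independent samples from $P_\theta$. Write $\Lambda=\min\{B,\varepsilon^2m\}$.

**Theorem C.1** (Indistinguishability)**.** *Let $v\ge2$, $\varepsilon\in(0,1]$ and $\delta\le(\varepsilon/m)^{5v}$. For every $(\varepsilon,\delta)$-DP algorithm and every $\theta\in[0,2^{-v-1}]$,*
$$\mathrm{TV}(\Pi_0,\Pi_\theta)\le O_v\big(\theta\,\varepsilon^{v-2}\sqrt\Lambda\big)+0.02 .$$
*The term $0.02$ is not needed when $\delta=0$.*

**Corollary C.2** (Detection and counting)**.** *Let $v,\varepsilon,\delta$ be as above, and let $1/m\le\alpha\le2^{-v}/120$. Every $(\varepsilon,\delta)$-DP algorithm for $\alpha$-detection, or for pattern counting with error $\alpha m$, has $\Lambda=\Omega_v(\alpha^{-2}\varepsilon^{-2(v-2)})$.*

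*Proof.* Either algorithm solves $3\alpha$-detection. Take $\theta=60\alpha$. Under $P_0$ the pattern $\mathbf 1$ is absent. Under $P_\theta$, Chebyshev's inequality shows that it occurs at least $3\alpha m$ times with probability at least $0.98$. Thus $\mathrm{TV}(\Pi_0,\Pi_\theta)\ge0.78$, and Theorem C.1 applies. □

### C.1 Auxiliary Variables

Until the end of §C.3 we assume pure DP. The following construction works for any $q>0$ and any row distribution $P$ that gives mass at least $vq$ to each of $\mathbf 0,e_1,\dots,e_v$. For $P=P_\theta$ we use $q=2^{-v-1}/v$.

The measure $P'=P-\frac q2\sum_j(\mathbb 1_{\mathbf 0}+\mathbb 1_{e_j})$ is nonnegative. Generate each row independently, together with a *type* $U_i$:

- For each $j\in[v]$, with probability $q$, set $U_i=j$ and draw $X_i$ uniformly from $\{\mathbf 0,e_j\}$. Write $\sigma_i=2X_{ij}-1$.
- For each pattern $\rho$, with probability $P'(\rho)$, set $U_i=X_i=\rho$.

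Then $X_i\sim P$. Each row with type in $[v]$ is *pinned* independently with probability $p\in[1/4,1/2]$, to be chosen later. Let $W_i$ record the type, whether the row is pinned, and $\sigma_i$ if it is. We write $W_i=\star_j$ if row $i$ has type $j$ and is not pinned.

The algorithm sees only $X$. Given $W$, the entries of $X$ are independent: $X_{ij}$ is uniform if $W_i=\star_j$ and is fixed otherwise.

For a fixed $\tau$, let $F_{j,\tau}=\mathbf E[f_{j,\tau}(x^{(j)})\mid W]$, so that $\Pr[\tau\mid W]=\prod_jF_{j,\tau}$. Let $F^{i,b}_{j,\tau}$ be the same expectation with $X_{ij}$ overwritten by $b$. Define
$$a_{ij}=\frac{F^{i,1}_{j,\tau}}{F^{i,0}_{j,\tau}}-1,\qquad h_i=\prod_{j}a_{ij},\qquad w_{ij}=\prod_{l\ne j}a_{il}.$$
We write $a_{ij}(t)$ for the value at $\tau=T_t$, and omit $t$ when $t=B$. The variable $a_{ij}$ does not depend on $W_i$. It also does not depend on the pinning of rows whose type is not $j$.

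For $i'\ne i$, let $a_{ij}^{i',b}$ be $a_{ij}$ with $X_{i'j}$ also overwritten by $b$, and let $d_{ii'j}=a_{ij}^{i',1}-a_{ij}^{i',0}$. This depends on neither $W_i$ nor $W_{i'}$. For every value of $W_{i'}$, the mediant inequality places $a_{ij}$ between $a_{ij}^{i',0}$ and $a_{ij}^{i',1}$.

For a row of type $j\in[v]$, let $\beta_i(t)=\mathbf E[\sigma_i\mid W,T_t]$. By Bayes' rule,
$$\beta_i(t)=\frac{a_{ij}(t)}{2+a_{ij}(t)}\ \text{ if }W_i=\star_j,\qquad \beta_i(t)=\sigma_i\ \text{ if row $i$ is pinned}.\tag{1}$$

The value of $\varepsilon$ enters only through two facts.

**(P1)** The numbers $1+a_{ij}$ and $1+a_{ij}^{i',b}$ lie in $[e^{-\varepsilon},e^\varepsilon]$.

**(P2)** Let $S$ be a set of at most two rows, and let $g\ge0$ be a function of $(W_{-S},T)$. Then $\mathbf Eg\le e^{2v\varepsilon}\,\mathbf E[g\mid W_S=\omega]$ for every possible value $\omega$ of $W_S$.

The second fact holds because $W_{-S}$ is independent of $W_S$, and changing the rows in $S$ changes the likelihood of $T$ by a factor of at most $e^{2v\varepsilon}$.

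### C.2 The Derivative of the Transcript Law

Fix $\theta$, let $P=P_\theta$, and write $\dot\Pi_\theta=d\Pi_\theta/d\theta$. For $j\in[v]$ define
$$Z_j=\sum_i h_i\,\mathbb 1[W_i=\star_j,\ X_i=\mathbf 0],\qquad \bar Z_j=\mathbf E[Z_j\mid W,T].$$
Differentiating one row at a time, with $\tau$ fixed, gives
$$\dot\Pi_\theta(\tau)=\sum_i\sum_\rho\chi(\rho)\,\mathbf E\prod_jF^{i,\rho_j}_{j,\tau}=\sum_i\mathbf E\prod_j\big(F^{i,1}_{j,\tau}-F^{i,0}_{j,\tau}\big)=\sum_i\mathbf E\Big[h_i\prod_jF^{i,0}_{j,\tau}\Big].$$
The last product equals $\Pr[\tau\mid W_{-i},W_i=\star_1,X_i=\mathbf 0]$. The event $\{W_i=\star_1,X_i=\mathbf 0\}$ has probability $q(1-p)/2\ge q/4$. Therefore $\mathbf E[Z_1\mathbb 1[T=\tau]]=\frac{q(1-p)}2\dot\Pi_\theta(\tau)$, and
$$\|\dot\Pi_\theta\|_1\le\frac4q\,\mathbf E\big|\mathbf E[Z_1\mid T]\big|\le\frac4q\sqrt{\mathbf E\bar Z_1^2}.\tag{2}$$

The next two lemmas, like (2), hold for every finite privacy parameter.

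**Lemma C.3** (One server at a time)**.**
$$\mathbf E\bar Z_1^2\le 6\sum_{i,j}\mathbf Ew_{ij}^2+2\sum_j\mathbf E(Z_1-Z_j)^2 .$$

*Proof.* We use the filtration generated by $(W,T_t)$. Consider a row $i$ of type $j$ and a server $l\ne j$. Then $X_{il}=0$, so $F_{l,\tau}=F^{i,0}_{l,\tau}$. If $l$ speaks after $\tau$, it sends $b$ with conditional probability $F^{i,0}_{l,\tau b}/F^{i,0}_{l,\tau}$. Since $\sum_bF^{i,1}_{l,\tau b}=F^{i,1}_{l,\tau}$, the process $a_{il}(t)$ is a martingale. It starts at $0$ and moves only when $l$ speaks.

By (1), the martingale $\beta_i(t)$ moves only when $j$ speaks. Each step has a single speaker, known in advance. Hence the product $\beta_i(t)w_{ij}(t)$ is a martingale, and it starts at $0$.

If $W_i=\star_j$, then $\Pr[X_i=\mathbf 0\mid W,T]=1/(2+a_{ij})$. So $\bar Z_j$ is the final value of the martingale
$$\bar Z_j(t)=\sum_{i:\,W_i=\star_j}\beta_i(t)w_{ij}(t).$$

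Let $c_i=1$ for an unpinned row and $c_i=-(1-p)/p$ for a pinned row. Define another martingale,
$$N_j(t)=\sum_{i:\,U_i=j}c_i\,\beta_i(t)w_{ij}(t).$$
The terms of pinned rows do not move when $j$ speaks. At those steps, $N_j$ and $\bar Z_j$ have the same increments. Moreover,
$$N_j(B)=\mathbf E\Big[\sum_{i:\,U_i=j}c_i\sigma_iw_{ij}\ \Big|\ W,T\Big].$$
Condition on $X$, $U$, $T$ and the pinning of the rows whose type is not $j$. This fixes every $\sigma_iw_{ij}$ in the sum. The $c_i$ in the sum remain independent, with mean $0$ and variance $(1-p)/p\le3$. Jensen's inequality gives
$$\mathbf EN_j(B)^2\le3\sum_i\mathbf Ew_{ij}^2 .$$

For a martingale $Y$ starting at $0$, let $\|Y\|_{[j]}^2$ be the expected sum of its squared increments over the steps where $j$ speaks. This is a squared seminorm, and $\sum_j\|Y\|_{[j]}^2=\mathbf EY(B)^2$. Therefore
$$\mathbf E\bar Z_1^2=\sum_j\|\bar Z_1\|_{[j]}^2\le2\sum_j\Big(\|N_j\|_{[j]}^2+\|\bar Z_1-\bar Z_j\|_{[j]}^2\Big)\le2\sum_j\Big(\mathbf EN_j(B)^2+\mathbf E(\bar Z_1-\bar Z_j)^2\Big).$$
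Finally, $\mathbf E(\bar Z_1-\bar Z_j)^2\le\mathbf E(Z_1-Z_j)^2$ by Jensen's inequality. □

For $j\ne1$ and $i\ne i'$, let $D^j_{i'}h_i=\frac12\big(h_i|_{W_{i'}=\star_1}-h_i|_{W_{i'}=\star_j}\big)$. This is a function of $(W_{-\{i,i'\}},T)$.

**Lemma C.4** (Changing the representation)**.** *For $j\ne1$,*
$$\mathbf E(Z_1-Z_j)^2\le\sum_i\mathbf Eh_i^2+\sum_{i\ne i'}\mathbf E\big(D^j_{i'}h_i\big)^2 .$$

*Proof.* We have $Z_1-Z_j=\sum_{i\in R}s_ih_i$. Here $R$ is the set of rows with $X_i=\mathbf 0$ and $W_i\in\{\star_1,\star_j\}$, and $s_i$ is $+1$ for $\star_1$ and $-1$ for $\star_j$.

Given $X$, the $W_i$ are independent of each other and of $T$. Condition on $X$, $T$, $R$ and $W_{-R}$. The $s_i$ are then independent uniform signs, and $h_i$ is a function of the signs other than $s_i$.

For distinct $i,i'\in R$, write $h_i=g+s_{i'}D^j_{i'}h_i$ and $h_{i'}=g'+s_iD^j_ih_{i'}$. The four coefficients depend on neither $s_i$ nor $s_{i'}$. Under the conditioning, this gives the discrete Skorokhod identity (see [18]):
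$$\mathbf E\Big(\sum_{i\in R}s_ih_i\Big)^2=\sum_{i\in R}\mathbf Eh_i^2+\sum_{i\ne i'\in R}\mathbf E\big[D^j_{i'}h_i\cdot D^j_ih_{i'}\big].$$
Apply $xy\le(x^2+y^2)/2$, extend the sums to all rows, and remove the conditioning. □

### C.3 Bounding the Likelihood Ratios

**Lemma C.5** (Pinning)**.** *If the algorithm is $\varepsilon$-DP with $\varepsilon\le2$, then for some $p\in[1/4,1/2]$,*
$$\sum_{i,l}\mathbf Ea_{il}^2+\sum_l\sum_{i\ne i'}\mathbf Ed_{ii'l}^2=O_{v,q}(\Lambda).$$

*Proof.* Let $J=\{i:U_i\in[v]\}$. Given $U$, the signs $\sigma_J$ are independent and uniform. For $i\in J$ and $S\subseteq J\setminus\{i\}$, let
$$\phi_i(S)=\mathbf E\big[\,\mathbf E[\sigma_i\mid U,\sigma_S,T]^2\ \big|\ U\big].$$
For $p\in[0,1]$, let $S_p$ contain each element of $J$ independently with probability $p$. Set $\Phi(p)=\mathbf E\sum_{i\in J}\phi_i(S_p\setminus\{i\})$. This is a polynomial in $p$, with derivative
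$$\Phi'(p)=\mathbf E\sum_{i\ne i'\in J}\big[\phi_i(S\cup\{i'\})-\phi_i(S)\big],\qquad S=S_p\setminus\{i,i'\}.$$
Each bracket is the expected squared change in the conditional mean of $\sigma_i$ when $\sigma_{i'}$ is revealed. In particular, $\Phi$ is nondecreasing.

For each fixed value of $U$, Pinsker's inequality gives $I(\sigma_i;T\mid\sigma_S)\ge\phi_i(S)/2$, with information measured in nats. Order $J$ by independent uniform labels in $[0,1]$, apply the chain rule, and average over the labels and $U$. The public coins are independent of the data, so
$$\tfrac12\int_0^1\Phi(p)\,dp\le I(\sigma_J;T\mid U)\le B .$$
By monotonicity, for every $p\le1/2$,
$$q\sum_{i,l}\mathbf E[\beta_i^2\mid W_i=\star_l]=\Phi(p)\le\Phi(1/2)\le4B.\tag{3}$$
By (1) and (P1), $|\beta_i|\le\varepsilon$ on unpinned rows, so also $\Phi(1/2)\le\varepsilon^2m$. The mean value theorem now gives a $p\in[1/4,1/2]$ with $\Phi(p)\le4\Lambda$ and $\Phi'(p)\le16\Lambda$. Fix this $p$.

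The function $\psi(a)=a/(2+a)$ has derivative at least $2/(1+e^2)^2$ on the range allowed by (P1). Hence (P2) gives
$$\sum_{i,l}\mathbf Ea_{il}^2\le O_v(1)\sum_{i,l}\mathbf E[\beta_i^2\mid W_i=\star_l]=O_v(\Phi(p)/q).$$

For the second sum, suppose $W_i=W_{i'}=\star_l$. Revealing $X_{i'l}=b$ changes the conditional mean of $\sigma_i$ to $\psi(a_{il}^{i',b})$. The conditional probability of $b=1$ is $\kappa=(1+a_{i'l})/(2+a_{i'l})$, and $\kappa(1-\kappa)=\Omega(1)$ by (P1). So the expected squared change is
$$\kappa(1-\kappa)\big(\psi(a_{il}^{i',1})-\psi(a_{il}^{i',0})\big)^2=\Omega(d_{ii'l}^2).$$
Keeping only pairs of equal type in $\Phi'(p)$, and using (P2) again, we get
$$\sum_l\sum_{i\ne i'}\mathbf Ed_{ii'l}^2\le O_v(1)\sum_l\sum_{i\ne i'}\mathbf E[d_{ii'l}^2\mid W_i=W_{i'}=\star_l]=O_v(\Phi'(p)/q^2).\qquad\square$$

*Proof of Theorem C.1 for $\delta=0$.* Let $\lambda=e^\varepsilon-1=O(\varepsilon)$. Changing $W_{i'}$ from $\star_1$ to $\star_j$ affects only the factors $a_{i1}$ and $a_{ij}$ of $h_i$. It changes them by at most $|d_{ii'1}|$ and $|d_{ii'j}|$. Thus (P1) gives
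$$w_{ij}^2\le\lambda^{2(v-2)}\sum_la_{il}^2,\qquad h_i^2\le\lambda^{2(v-1)}a_{i1}^2,\qquad \big(D^j_{i'}h_i\big)^2\le\lambda^{2(v-1)}\big(d_{ii'1}^2+d_{ii'j}^2\big).\tag{4}$$
With $p$ from Lemma C.5, Lemmas C.3 and C.4 yield $\mathbf E\bar Z_1^2=O_v(\varepsilon^{2(v-2)}\Lambda)$. By (2), $\|\dot\Pi_\theta\|_1=O_v(\varepsilon^{v-2}\sqrt\Lambda)$ for every $\theta$ in the interval. Integrating proves the claim. □

### C.4 Approximate Privacy

*Proof of Theorem C.1 for $\delta>0$.* Let each server first flip each of its bits independently with probability $\zeta=1/(100vm)$. This preserves the communication and $(\varepsilon,\delta)$-DP. It moves each transcript law by at most $0.01$ in total variation, which accounts for the term $0.02$. The modified algorithm is also $\ln(1/\zeta)$-DP. Hence $|a_{ij}|\le1/\zeta$, and (2) and Lemmas C.3 and C.4 apply to it.

Let $S$ be a set of one or two rows. Call $(W_{-S},T)$ *good* if
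$$\Pr[T\mid W_{-S},X_S=z]\le e^{2\varepsilon}\Pr[T\mid W_{-S},X_S=z']$$
for all $z,z'\in\{0,1\}^{S\times v}$ that differ in one entry.

Fix $W_{-S}$, $z$ and $z'$. Under $X_S=z$, the probability $u$ of a violation satisfies $u\le e^{-\varepsilon}u+\delta$, so $u\le2\delta/\varepsilon$. Under any other value of $X_S$, it is at most $\zeta^{-2v}$ times larger. So for every $p$ and every value of $X_S$, the pair is bad with probability $O_v(m^{2v}\delta/\varepsilon)$.

Split each term in Lemmas C.3 and C.4 according to whether its pair is good. We use $S=\{i\}$ for $w_{ij}^2$ and $h_i^2$, and $S=\{i,i'\}$ for $(D^j_{i'}h_i)^2$. There are $O_v(m^2)$ terms, each at most $\zeta^{-2v}$. The bad pairs therefore contribute
$$O_v(m^{4v+2}\delta/\varepsilon)=O_v(\varepsilon^{5v-1})=O_v(\varepsilon^{2(v-2)}\Lambda).$$

On good pairs, (P1) and (4) hold with $2\varepsilon$ in place of $\varepsilon$. So does (P2), for functions $g$ that vanish on bad pairs. In the proof of Lemma C.5, the monotonicity of $\Phi$ and the bound (3) use neither fact. The other bound on $\Phi$ becomes
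$$\Phi(1/2)\le4\varepsilon^2m+O_v(m^{2v+1}\delta/\varepsilon)=O_v(\varepsilon^2m).$$
The rest of that proof applies to $a_{il}^2\mathbb 1[\text{good}]$ and $d_{ii'l}^2\mathbb 1[\text{good}]$, and bounds their total expectation by $O_v(\Lambda)$. Hence $\mathbf E\bar Z_1^2=O_v(\varepsilon^{2(v-2)}\Lambda)$, and we conclude as before. □

Some restriction on $\delta$ is necessary. Publishing $O(1/\alpha)$ random rows solves $\alpha$-detection and is $(0,O(1/(\alpha m)))$-DP.

## D Euclidean k-Clustering

For points $A[1],\dots,A[m]$ in the unit ball of $\mathbb R^d$ and a set of centers $C$, let $\mathrm{cost}(A,C)=\sum_i\min_{c\in C}\|A[i]-c\|_2^2$. Its minimum over sets of $k$ centers is $\mathrm{OPT}$. Server $j$ holds the block of coordinates $A^{(j)}$.

**Theorem D.1** (Lower bound for $k$-means)**.** *For all $v\ge2$ and $k\ge2^{v+1}-1$ there is a constant $c>0$ with the following property. Let $d=v$, with one coordinate per server. Let $\varepsilon\in(0,1]$, $\delta\le(\varepsilon/m)^{5v}$, $1/m\le\alpha\le c$ and $\gamma<\infty$. Every $(\varepsilon,\delta)$-DP algorithm that outputs a $(\gamma,\alpha m)$-approximation has*
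$$\min\{B,\varepsilon^2m\}\ge c\,\alpha^{-2}\varepsilon^{-2(v-2)}.$$

*Proof.* Form two groups, numbered $0$ and $1$, of $n=\lfloor m/3\rfloor$ users each. A user in group $g$ with binary row $\rho$ is placed at the site $(\rho+2ge_1)/k$. Each server can compute its coordinate from its own bit.

Add $k+1-2^{v+1}$ further sites $4e_1/k,\ 5e_1/k,\dots$, and spread the remaining users as evenly as possible over them. If there are no further sites, put these users at the origin. We now have $k+1$ sites in the unit ball, at mutual distance at least $1/k$. Call $(\mathbf 1+2ge_1)/k$ the *rare site* of group $g$.

A site is *uncovered* if every center is at distance at least $1/(2k)$ from it. Any $k$ centers leave some site uncovered. Let $u$ be the first uncovered site in a fixed order. It is a function of the transcript.

Set $\theta=400k^2\alpha m/n$. For small $c$ we have $\theta\le\min\{2^{-v-1},1/k\}$. Let $\mathcal D_g$ draw the rows of group $g$ from $P_\theta$ and those of the other group from $P_0$.

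Under $\mathcal D_g$, the rare site of group $1-g$ is empty, so $\mathrm{OPT}=0$. Every other site of the two groups has expected population at least $\theta n\ge400k^2$. Each further site holds at least $\lfloor n/k\rfloor$ users. By Chebyshev's inequality and a union bound, with probability at least $0.99$ all these $k$ sites hold at least $\theta n/2$ users. Leaving one of them uncovered then costs at least $\theta n/(8k^2)>\alpha m$.

So under $\mathcal D_g$, the site $u$ is the rare site of group $1-g$ with probability at least $0.89$. The transcript laws under $\mathcal D_0$ and $\mathcal D_1$ are therefore at total variation distance at least $0.78$.

On the other hand, fixing the rows of one group leaves an $(\varepsilon,\delta)$-DP algorithm on the other group. By Theorem C.1 and convexity, each of the two laws is within $O_v(\theta\varepsilon^{v-2}\sqrt\Lambda)+0.02$ of the law obtained when both groups follow $P_0$. Since $\theta=O_k(\alpha)$, the theorem follows. □

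For the upper bounds we use the product grid of [9], with weights obtained by pattern counting as in [7].

**Theorem D.2** (Upper bounds for $k$-means)**.** *Fix $v\ge2$, $k$ and $d$. Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$. If $m\ge C\alpha^{-2}\varepsilon^{-2(v-1)}$ for a large enough constant $C$, an $\varepsilon$-DP algorithm finds a $(26,\alpha m)$-approximation with $O(\alpha^{-2}\varepsilon^{-2(v-2)})$ bits. Without privacy, $O(1/\alpha)$ bits suffice for every $m$.*

*Proof.* It is enough to obtain additive error $O(\alpha m)$ and then rescale $\alpha$. Server $j$ chooses $k$ centers $\hat C^{(j)}$ from an $\alpha$-net of its unit ball and announces them with $O(\log(1/\alpha))$ bits. It labels each user by the nearest of these centers.

The private algorithm chooses the centers by the exponential mechanism and counts the label patterns by Theorem B.1. Each step uses privacy parameter $\varepsilon/2$. Given the centers, one entry affects one label, so composition gives $\varepsilon$-DP.

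The non-private algorithm chooses the best centers in the net. It then sends the labels of $s=O(1/\alpha)$ users sampled with replacement, and scales the sample counts by $m/s$. Both algorithms have the stated communication.

We now bound the error. In the private case, $\varepsilon^{-1}\log(1/\alpha)=O(\alpha m)$. So in both cases each $\hat C^{(j)}$ is within $O(\alpha m)$ of optimal for $A^{(j)}$. Also, the estimated counts $\hat w_\rho$, with negative values replaced by zero, satisfy
$$|\hat w_\rho-\mathrm{count}_\rho|\le\mathrm{count}_\rho/2+\alpha m\qquad\text{for all }\rho\in[k]^v.$$
In the non-private case, $\hat w_\rho$ has variance at most $m\cdot\mathrm{count}_\rho/s$, so the inequality fails for a given $\rho$ with probability at most $1/(2\alpha s)$. With suitable constants, all these events hold together with probability $0.99$.

Let $A'$ be obtained by moving each point to its nearest point of the grid $\hat C^{(1)}\times\dots\times\hat C^{(v)}$. Squared distances add over servers, and the local optima sum to at most $\mathrm{OPT}$. Hence the total squared movement is $\Gamma\le\mathrm{OPT}+O(\alpha m)$. For any centers, the cost on either of $A$ and $A'$ is at most twice the cost on the other, plus $2\Gamma$.

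For centers in the unit ball, the $\hat w$-weighted cost of the grid is between $1/2$ and $3/2$ times the cost on $A'$, up to an additive $O(\alpha m)$. Output centers $\bar C$ in the ball that minimize this weighted cost. If $C^*$ is optimal for $A$, then
$$\mathrm{cost}(A,\bar C)\le6\,\mathrm{cost}(A',C^*)+2\Gamma+O(\alpha m)\le26\,\mathrm{OPT}+O(\alpha m).\qquad\square$$

## E Many Servers

In this section the data are binary, privacy is pure, and $\varepsilon\in(0,1]$. Let $\mathrm{RR}$ be the channel that flips each of $v$ bits independently with probability $1/(1+e^\varepsilon)=(1-\nu)/2$, where $\nu=\tanh(\varepsilon/2)=\Theta(\varepsilon)$. Write $K=(v/\varepsilon^2)^{1/3}$. We use the following result on population recovery.

**Theorem E.1** ([8, Theorems 1.1 and 5.3]; see also [17])**.** *For every sufficiently small constant $\alpha>0$ there is a constant $C$ such that the following hold when $v\ge C/\varepsilon^4$.*

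1. *There are distributions $Q_0,Q_1$ on $\{0,1\}^v$ with $Q_1(\mathbf 0)-Q_0(\mathbf 0)\ge20\alpha$ and $\|\mathrm{RR}(Q_1-Q_0)\|_1\le e^{-\Omega(K)}$.*
2. *Every distribution $Q$ on $\{0,1\}^v$ can be learned to $\ell_\infty$ error $\alpha$, with probability $0.999$, from $e^{O(K)}$ independent samples of $\mathrm{RR}(Q)$.*

**Theorem E.2** (Pattern counting with many servers)**.** *For every sufficiently small constant $\alpha>0$ there is a constant $C$ such that the following hold when $v\ge C/\varepsilon^4$ and $m\ge C$.*

1. *Every $\varepsilon$-DP algorithm that estimates $\mathrm{count}_{\mathbf 0}$ within $\alpha m$ has $B\ge e^{\Omega(K)}$.*
2. *If $m\ge e^{CK}$, an $\varepsilon$-DP algorithm estimates all counts within $\alpha m$ using $e^{O(K)}$ bits.*
3. *Without privacy, $O(v)$ bits suffice for all counts.*

Kairouz, Oh and Viswanath [14] showed that randomized response is optimal when each party holds one bit. We need a version that is stronger for algorithms that reveal little information.

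**Lemma E.3** (One user)**.** *Let $\xi$ be a signed measure on $\{0,1\}^v$ with $\sum_\rho\xi(\rho)=0$ and $\sum_\rho\xi(\rho)\rho_j=0$ for all $j$. Let $\eta=\|\mathrm{RR}(\xi)\|_1$. Consider an $\varepsilon$-DP algorithm for a single user. Let $\Pi^\rho$ be its transcript law on row $\rho$, and let $a_j=f_{j,T}(1)/f_{j,T}(0)-1$. Then*
$$\Big\|\sum_\rho\xi(\rho)\Pi^\rho\Big\|_1\le\frac{40\,\eta\,v^3}{\varepsilon^2}\,\mathbf E_{\Pi^{\mathbf 0}}\|a\|_2^2 .$$

*Proof.* All expectations are under $\Pi^{\mathbf 0}$. As in Lemma C.3, each $a_j(t)$ is a martingale that starts at $0$ and moves only when $j$ speaks. It stays in $I=[e^{-\varepsilon}-1,e^\varepsilon-1]$. The left side of the claim equals $\mathbf E|H(a)|$, where
$$H(a)=\sum_\rho\xi(\rho)\prod_j(1+a_j\rho_j).$$
The polynomial $H$ is multilinear and has no constant or linear terms.

Let $\Psi$ be the multilinear function that agrees with $|H|$ at the corners of $I^v$. Then $|H|\le\Psi$ on $I^v$, and $\Psi(a(t))$ is a martingale.

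At $a_j=0$, the interpolation weight of the right endpoint of $I$ is $1/(1+e^\varepsilon)$. Thus the corners and their weights at $a=0$ are exactly the likelihood ratios, less one, and the probabilities of randomized response on $\mathbf 0$. It follows that $\Psi(0)=\eta$.

Both endpoints of $I$ have absolute value between $\varepsilon/2$ and $2\varepsilon$. Moving from $0$ to $a_j$ therefore multiplies each interpolation weight by at most $1+2|a_j|/\varepsilon$. Put $\ell=\varepsilon/v$. If at most one coordinate of $a\in I^v$ exceeds $\ell$ in absolute value, then
$$\Psi(a)\le\eta\prod_j\big(1+2|a_j|/\varepsilon\big)\le5e^2\eta\le40\eta.\tag{5}$$

Let $E$ be the event that $\|a(t)\|_\infty>\ell$ for some $t$. Inequality (5) applies at the first such time. Optional stopping and Kolmogorov's maximal inequality give
$$\mathbf E\big[|H(a)|\,\mathbb 1[E]\big]\le40\eta\Pr[E]\le40\eta\,\ell^{-2}\,\mathbf E\|a\|_2^2 .$$

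Outside $E$, the final $a$ lies in $[-\ell,\ell]^v\subseteq I^v$, where $|H|\le40\eta$ by (5). By multilinearity, every second partial derivative of $H$ has absolute value at most $40\eta\ell^{-2}$ on this cube. Taylor's theorem gives
$$|H(a)|\le20\eta\ell^{-2}\|a\|_1^2\le20\eta v\ell^{-2}\|a\|_2^2 .$$
Adding the two contributions proves the lemma, since $v\ge2$. □

*Proof of Theorem E.2.* For the lower bound, take $Q_0,Q_1$ from Theorem E.1. Let $\xi_0=(Q_1-Q_0)/2$ and $\mu_j=\sum_\rho\xi_0(\rho)\rho_j$. Since $\nu\mu_j=\sum_y\mathrm{RR}(\xi_0)(y)\,y_j$, we have $|\mu_j|\le e^{-\Omega(K)}$. Here and below, factors polynomial in $v/\varepsilon$ are absorbed by taking $C$ large.

The measure $\xi=\xi_0-\sum_j\mu_j(\mathbb 1_{e_j}-\mathbb 1_{\mathbf 0})$ satisfies the hypotheses of Lemma E.3. It has $\|\xi-\xi_0\|_1\le e^{-\Omega(K)}$, so $\eta\le e^{-\Omega(K)}$ and $\xi(\mathbf 0)\ge5\alpha$. For $\theta\in[0,1]$, now define
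$$P_\theta=\tfrac12\mathrm{Unif}\{\mathbf 0,e_1,\dots,e_v\}+\tfrac12Q_0+\theta\xi .$$
This is a distribution with mass at least $1/(4v)$ on each of $\mathbf 0,e_1,\dots,e_v$. Let $\Pi_\theta$ be the corresponding transcript law, and apply the construction of §C.1 with $q=1/(4v^2)$ and $p=1/2$.

Given $W_{-i}$, the servers can privately sample all their entries outside row $i$. This produces an $\varepsilon$-DP algorithm for the single user $i$, whose likelihood ratios are $1+a_{ij}$. Differentiating one row at a time and applying Lemma E.3 gives
$$\|\dot\Pi_\theta\|_1\le\frac{40\eta v^3}{\varepsilon^2}\sum_{i,j}\mathbf E[a_{ij}^2\mid X_i=\mathbf 0].$$
Given $W_i=\star_j$, the row $X_i$ equals $\mathbf 0$ with probability $1/2$, and $|a_{ij}|\le4|\beta_i|$ by (1). Hence
$$\mathbf E[a_{ij}^2\mid X_i=\mathbf 0]\le32\,\mathbf E[\beta_i^2\mid W_i=\star_j].$$
By (3), the sum above is at most $128B/q$. Integrating gives $\mathrm{TV}(\Pi_0,\Pi_1)\le Be^{-\Omega(K)}$.

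For $m\ge25/\alpha^2$, Chebyshev's inequality puts $\mathrm{count}_{\mathbf 0}$ within $\alpha m$ of its mean with probability $0.99$. The means under $P_0$ and $P_1$ differ by at least $5\alpha m$. An estimate with error $\alpha m$ therefore forces $\mathrm{TV}(\Pi_0,\Pi_1)\ge0.78$. This proves part 1.

For part 2, publicly sample $s=e^{O(K)}$ distinct users, release their rows through $\mathrm{RR}$, and run the learner of Theorem E.1. This is $\varepsilon$-DP and takes $vs$ bits. Sampling without replacement differs from independent sampling by at most $s^2/m\le0.001$ in total variation.

For part 3, publish $s=\lceil100/\alpha^2\rceil$ independently sampled rows. Their empirical distribution has expected squared $\ell_2$ error at most $1/s$, so Markov's inequality finishes the proof. □

## F Other Related Work

McGregor et al. [15] introduced lower bounds for two-party DP and related privacy to information cost. Haitner, Mazor, Silbak and Tsfadia [13] sharpened the inner product bound and extended it to a computational setting. These bounds concern additive estimation by two parties with unrestricted communication.

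Hadar, Liu, Polyanskiy and Shayevitz [12] determined the communication needed to estimate a correlation without privacy, for any number of rounds. Their information bound is the closest precedent for Theorem C.1. A bound of that kind cannot hold for our family at $\theta=0$ without privacy, because sampling solves detection.

Amorino and Gloter [1] study estimation when each attribute of each user is privatized separately. Chakraborty, Auddy and Cai [5] give minimax rates for correlation with two private servers, and [2] extends this approach to regression. The last two works restrict the interaction and allow messages of any length. Epasto, Lyu and Manurangsi [11] show that privacy increases a different resource, the memory of streaming algorithms.
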